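\documentclass[11pt,fleqn]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\ba{\boldsymbol{a}}
\def\bc{\boldsymbol{c}}
\def\be{\boldsymbol{e}}
\def\cp{\mathrm{cp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nonnegative multiple block tri-diagonal matrices and ratio limit theorems for light-tailed multi-dimensional QBD processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First, we study nonnegative matrices that are block tri-diagonal in each of several coordinates and homogeneous away from the boundaries. Under an irreducibility condition, their positive invariant vectors are almost log-convex.
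Second, we consider a positive recurrent $d$-dimensional QBD process whose induced Markov additive processes are irreducible. We show that Ozawa's lower bounds for the $n$-th roots of the stationary probabilities already hold for the ratios of consecutive probabilities. If the stationary distribution has an exponential moment, these ratios converge along every lattice ray, in every dimension. The limit is given by a variational formula in the convergence parameters, and the error is $O(n^{-1/(6d)})$. Under the same assumptions we obtain ratio limits for marginal distributions, and local limits in almost every direction. For $d=13,17,21,\dots$, the exponent $1/(6d)$ cannot be raised above $8/(d-1)$.

\smallskip
{\it Keywords}: Nonnegative matrix, convergence parameter, quasi-birth-and-death process, stationary distribution, ratio limit theorem, rate of convergence
\end{abstract}

\section{Introduction}

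We ask whether the stationary probabilities of a multi-dimensional quasi-birth-and-death process (QBD process) decay geometrically in the strong sense that consecutive probabilities have a limiting ratio.
Let $\{Y_n\}=\{(X_n,J_n)\}$ be such a process on $\Z_+^d\times S_0$, where the phase space $S_0=\{1,\dots,s_0\}$ is finite, and let $\nu$ be its stationary distribution. For a nonempty $\alpha\subset D=\{1,\dots,d\}$, removing the boundaries $x(i)=0$, $i\in\alpha$, gives an induced Markov additive process (MA-process). Let $P^\alpha_*(\theta)$ be its Feynman--Kac operator, write $\cp$ for the convergence parameter, and put
\begin{equation}
\Gamma^\alpha=\{\theta\in\R^\alpha;\ \cp(P^\alpha_*(\theta))\ge1\},\qquad
\sigma_\alpha(v)=\max_{\theta\in\Gamma^\alpha}\ip{\theta}{v}. \label{eq:Gamma}
\end{equation}
Under irreducibility assumptions, Ozawa \cite[Theorem 3.1]{Oz16} proved that, for $k\in\alpha$,
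\begin{equation}
\liminf_{n\to\infty}\frac1n\log\nu(x+n\be_k,j)\ge-\sigma_\alpha(\be_k). \label{eq:Ozawa}
\end{equation}
He later gave a bound of this kind in every lattice direction \cite{Oz21}.

For $d=2$, decay rates and exact asymptotic formulae are known in the coordinate directions \cite{Oz13,OK18} and in the other lattice directions \cite{Oz22,Oz23}. In higher dimensions, exactly geometric decay follows from sufficient conditions on an infinite rate matrix and on the boundary probabilities \cite{TFM01,MZ04}; these conditions can fail already for $d=2$. On the logarithmic scale, sample path large deviations for walks in an orthant are established in \cite{DE95,IR01,IR05}, and Puhalskii \cite{Pu25} proves a large deviation principle for the stationary distribution of a generalized Jackson network. Logarithmic asymptotics do not determine ratios, since they do not detect even a bounded oscillating factor. We know of no general ratio limit theorem for $d\ge3$.

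We assume that $\{Y_n\}$ is irreducible and positive recurrent and that the induced MA-processes are irreducible. Our main result, Theorem \ref{th:ratio}, states that if $\nu$ has an exponential moment, then for every nonzero $\bc\in\Z_+^d$ and every state $(x,j)$,
\begin{equation}
\frac{\nu(x+(n+1)\bc,j)}{\nu(x+n\bc,j)}=e^{-V(\bc)}+O\bigl(n^{-1/(6d)}\bigr). \label{eq:main}
\end{equation}
Here $V(\bc)$ is the infimum of the costs of polygonal paths from $0$ to $\bc$, a segment in the face spanned by $\alpha$ being charged by $\sigma_\alpha$. In particular $V(\be_k)\le\sigma_\alpha(\be_k)$ for $k\in\alpha$. Thus the inequality (\ref{eq:Ozawa}) for roots becomes an equality for ratios, with an error term. Without the exponential moment, we prove the ratio form of (\ref{eq:Ozawa}) and a ratio limit for the total population.

The proof has two parts. The first is an almost log-convexity inequality for $\nu$. Its model is Kesten's proof of the ratio limit theorem for self-avoiding walks \cite{Ke63}. We combine it with a Bernoulli part decomposition, which was used for ratio limits of Green functions by Foley and McDonald \cite{FM05} and Ignatiouk-Robert \cite{IR10}.
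The second part is a quantitative estimate of $\log\nu$. The description of local costs by convergence parameters goes back to \cite{IR01}, and $V$ is a form of the Freidlin--Wentzell quasipotential. To obtain an error term we cut paths and compare a scale with its double, an idea familiar from quantitative homogenization \cite{TY21}.

Section \ref{sec:matrix} develops these tools for nonnegative matrices. Section \ref{sec:QBD} applies them to QBD processes, and Section \ref{sec:conclusion} states what remains open. Appendix \ref{sec:example} constructs examples showing that the order $1/d$ of the exponent in (\ref{eq:main}) cannot be improved.

\medskip
\textit{Notations.}
The $i$-th element of a vector $x$ is $x(i)$, $|x|$ is the maximum norm, $|x|_1$ is the $\ell^1$ norm and $\be_i$ is the $i$-th unit vector. States are written $y=(x,j)$, $y'=(x',j')$, and $y+v=(x+v,j)$. Two states are \emph{neighbors} if $|x-x'|\le1$. The state with level $0$ and phase $1$ is $o$. For a function $f$ of the state and a real vector $p\ge0$, we put $f(p)=f(\lfloor p\rfloor,1)$. We regard $\R^\alpha$ as a coordinate subspace and denote its nonnegative orthant by $F^\alpha$. For a nonnegative matrix $A$, $\cp(A)=\sup\{z\ge0;\sum_n z^nA^n<\infty\}$ and $\chi(A)=\cp(A)^{-1}$. A \emph{path} of $A$ uses only positive elements, and its \emph{weight} is their product. The letters $C$ and $c$ denote positive constants that may change from line to line.

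\section{Nonnegative multiple block tri-diagonal matrix and its properties}\label{sec:matrix}

Let $b\ge1$ and $B=\{1,\dots,b\}$, and let $K$ be a nonnegative matrix indexed by $\Z_+^b\times S_0$.

\begin{condition}
(a1) $K((x,j),(x+l,j'))$ vanishes unless $|l|\le1$, and it depends on $x$ only through $(\min\{x(i),2\})_{i\in B}$.
\end{condition}

For $\alpha\subset B$, write a state as $(z,\omega)$, where $z$ consists of the coordinates in $\alpha$ and $\omega\in\Omega^\alpha=\Z_+^{B\setminus\alpha}\times S_0$. Let $K^\alpha$ be the matrix on $\Z^\alpha\times\Omega^\alpha$ that is invariant under translations of $z$ and whose rows agree with those of $K$ when all elements of $z$ are at least $2$. Thus $K^\emptyset=K$.

\begin{condition}
(a2) $K^\alpha$ is irreducible for every $\alpha\subset B$.
\end{condition}

We assume (a1) and (a2) in the whole section.

\begin{proposition}\label{pr:kappa}
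There is an integer $\kappa\ge s_0$ such that the row sums of $K$ are at most $\kappa$, its positive elements are at least $1/\kappa$, and every state leads to each of its neighbors by a path of length at most $\kappa$.
\end{proposition}
\begin{proof}
Only the last assertion needs proof. Otherwise there are neighbors $y_n,y_n'$ for which the length of a shortest path tends to infinity. Along a subsequence, the phases and $x_n'-x_n$ are constant, the coordinates of $x_n$ in some set $\alpha$ tend to infinity, and the others are constant. By (a2), translates of a single path of $K^\alpha$ join $y_n$ to $y_n'$. For large $n$ they are paths of $K$, a contradiction.
\end{proof}

Unless stated otherwise, constants in this section depend only on $b$, $\kappa$ and a given constant $C_0$. For nonempty $\alpha$ and $\theta\in\R^\alpha$, define
\[
K^\alpha_*(\theta)(\omega,\omega')=\sum_{l}e^{\ip{\theta}{l}}K^\alpha((0,\omega),(l,\omega')),\qquad
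H_\alpha(\theta)=\log\chi(K^\alpha_*(\theta)).
\]
By translation, the conclusion of Proposition \ref{pr:kappa} passes from $K$ to every $K^\alpha$; in particular it implies (a2). Hence, if $|\theta|\le C_0$, the matrix $K^\alpha_*(\theta)$ satisfies (a1) and (a2) in dimension $b-|\alpha|$, and its constant in Proposition \ref{pr:kappa} is at most $C$.

We use the following facts on an irreducible nonnegative matrix $A$ with bounded row sums \cite[Chapter 6]{Se06}. For every $y$, we have $\chi(A)=\limsup_nA^n(y,y)^{1/n}$ and $A^n(y,y)\le\chi(A)^n$. There is a positive vector $u$ with $Au\le\chi(A)u$. We also use that $H_\alpha$ is convex \cite[Lemma A.1]{Oz16}.

Let $K_L$ be the restriction of $K$ to $\{|x|\le L\}$, with $K_\infty=K$. Since $K^n(o,o)=K_L^n(o,o)$ for $L\ge n$, we have $\chi(K_L)\uparrow\chi(K)$. If $u$ is a positive row vector with $uK_L\le\lambda u$ and $\lambda\le C_0$, then Proposition \ref{pr:kappa} gives
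\begin{equation}
|\log u(y)-\log u(y')|\le C\quad\mbox{for neighbors with } |x|,|x'|\le L-\kappa. \label{eq:Harnack}
\end{equation}
The next lemma gives a much smaller one-sided bound for second differences.

\begin{lemma}\label{le:convex}
Let $u$ be a positive row vector with $uK=u$, and let $v\in\Z^b\setminus\{0\}$. There is a constant $C$, depending also on $v$, such that
\[
u(y+v)\,u(y-v)\ge(1-C/m)\,u(y)^2
\]
whenever $m=\min\{x(i);\ v(i)\ne0\}\ge C$.
\end{lemma}
\begin{proof}
Put $\alpha=\{i;v(i)\ne0\}$, $q=\kappa|v|$, $\eta=(2\kappa)^{-q}$ and $Q=((I+K^\alpha)/2)^q$. Let $T$ be the shift matrix, $T(y',y'+v)=1$. By Proposition \ref{pr:kappa},
\[
Q=\eta T+\eta I+Q'\quad\mbox{with } Q'\ge0,
\]
and the three terms commute. Extend $u$ by zero to $\Z^\alpha\times\Omega^\alpha$ and let $t=\lfloor m/(3q)\rfloor$. For large $m$, we have $(uQ)(y')=u(y')$ whenever $|x'-x|\le qt+|v|$. Hence, for $s\in\{-1,0,1\}$,
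\begin{equation}
u(y+sv)=\sum_{k+l\le t}\frac{t!\,\eta^{k+l}}{k!\,l!\,(t-k-l)!}\,\bigl(u(Q')^{t-k-l}\bigr)(y+(s-k)v). \label{eq:multinomial}
\end{equation}
Let $\pi(k,l)u(y)$ be the term $(k,l)$ for $s=0$, so that $\pi$ is a probability distribution. The term $(k+1,l-1)$ for $s=1$ equals $\pi(k,l)u(y)\,l/(k+1)$. The term $(k-1,l+1)$ for $s=-1$ equals $\pi(k,l)u(y)\,k/(l+1)$. By the Cauchy--Schwarz inequality,
\[
\frac{\sqrt{u(y+v)u(y-v)}}{u(y)}\ge\sum_{k,l}\pi(k,l)\sqrt{\frac{kl}{(k+1)(l+1)}}
\ge1-\sum_{k,l}\pi(k,l)\Bigl(\frac1{k+1}+\frac1{l+1}\Bigr).
\]
To estimate the last sum, run the following chain for $t$ steps from $y$. At $y'$, choose a label $A\in\{\eta T,\eta I,Q'\}$ and the next state $y''$ with probability $u(y'')A(y'',y')/u(y')$. The numbers of labels $\eta T$ and $\eta I$ have joint distribution $\pi$. At each step these two labels have conditional probabilities $\eta u(y'-v)/u(y')$ and $\eta$, which are at least some $c>0$ by (\ref{eq:Harnack}). So each of the two numbers stochastically dominates a binomial variable $Z$ with parameters $t$ and $c$. Since $\mathbb{E}[1/(Z+1)]\le1/(c(t+1))$, the sum is at most $C/m$.
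\end{proof}

Next we estimate powers of $K$ by cutting paths into pieces, each of which is governed by a single matrix $K^\alpha$. For an integer $M\ge2$, define
\[
w_k=M^{3k-1}\quad(1\le k\le b),\qquad w_{b+1}=M^{3b}.
\]

\begin{lemma}\label{le:cut}
Let $0<R\le\infty$ and $h\in\R$. Let $\Phi$ be a function on the box $\{p\in\R_+^b;|p|\le R\}$ with $|\Phi(p)-\Phi(p')|\le C_0(1+|p-p'|)$. Assume the following.
\begin{itemize}
\item[(i)] If $\alpha\neq\emptyset$, $k=b-|\alpha|$, and $p,p'\in F^\alpha$ are points of the box with $|p-p'|\le w_{k+1}$, then some $\theta\in\R^\alpha$ with $|\theta|\le C_0$ satisfies
\[
H_\alpha(\theta)\le h+C_0/M,\qquad \Phi(p')-\Phi(p)\le\ip{\theta}{p'-p}+C_0w_{k+1}/M.
\]
\item[(ii)] $K^n(y,y')\le e^{nh+C_0w_b}$ if $n\le w_{b+1}$ and $|x|,|x'|\le w_b+1$.
\end{itemize}
Then, for $t\ge0$ and $|x|,|x'|\le R$,
\begin{equation}
K_R^t(y,y')\le\exp\{th-\Phi(x')+\Phi(x)+C(t/M+w_b)\}. \label{eq:cut}
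\end{equation}
Without (ii), this bound holds for the total weight of those paths that lie outside $\{|x|\le w_b\}$ at times $0,\dots,t-1$.
\end{lemma}
\begin{proof}
Define the \emph{type} of $x$ to be a set $\alpha$ of least cardinality such that $x(i)\le w_k$ for all $i\notin\alpha$, where $k=b-|\alpha|$. The set $B$ always qualifies, and ties are broken by a fixed rule. By minimality, $x(i)>w_{k+1}$ for $i\in\alpha$.

Cut a path of length $t$ as follows, starting at time $0$. Suppose that a piece begins at time $s<t$ in a state of type $\alpha$. Let $s'$ be the last time in $[s,\min\{s+w_{k+1},t\}-1]$ at which all coordinates outside $\alpha$ are at most $w_k$. The piece ends, and the next one begins, at time $s'+1$. Assign to this piece the type $\alpha$ and the number $a=w_{k+1}/M$. We have $a\ge M$, and $a\ge w_k$ if $k\ge1$.

By the choice of $s'$, two pieces of the same type begin at least $w_{k+1}$ steps apart. There are therefore at most $1+t/w_{k+1}$ pieces of type $\alpha$, and
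\begin{equation}
\sum_{\rm pieces}a\le2^b(t/M+w_b). \label{eq:suma}
\end{equation}
Call the sequence of cutting times and states the \emph{skeleton} of the path. Given one term of a skeleton, the next has at most $s_0w_{k+1}(2w_{k+1}+1)^b\le e^{Ca}$ possible values. Choosing each term uniformly at random produces any given skeleton with probability at least $\exp(-C\sum a)$. By (\ref{eq:suma}), there are at most $e^{C(t/M+w_b)}$ skeletons starting from $y$.

It remains to show that the pieces of length $n$ from $y_1=(x_1,j_1)$ to $y_2=(x_2,j_2)$ have total weight at most
\begin{equation}
\exp\{nh-\Phi(x_2)+\Phi(x_1)+Ca\}. \label{eq:piece}
\end{equation}
For type $\emptyset$ this follows from (ii). For type $\alpha\ne\emptyset$, write $y_i=(z_i,\omega_i)$. Every step of the piece starts with the coordinates in $\alpha$ at least $2$, so the piece is a path of $K^\alpha$. Take $\theta$ from (i) for $p=z_1$ and $p'=z_2$. Since $|x_i-z_i|\le a+1$, there is a path of $K_*^\alpha(\theta)$ from $\omega_2$ to $\omega_1$ of length $n'\le Ca$ and weight at least $e^{-Ca}$. Hence
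\[
e^{\ip{\theta}{z_2-z_1}}(K^\alpha)^n(y_1,y_2)\,e^{-Ca}\le K_*^\alpha(\theta)^{n+n'}(\omega_1,\omega_1)\le e^{(n+n')H_\alpha(\theta)}.
\]
As $H_\alpha(\theta)\le C$ and $n/M\le a$, condition (i) gives (\ref{eq:piece}). Multiplying over the pieces and summing over the skeletons proves (\ref{eq:cut}). The paths in the last assertion have no piece of type $\emptyset$.
\end{proof}

Subinvariant vectors provide functions that satisfy condition (i). We prove this together with an estimate for truncations.

\begin{lemma}\label{le:average}
Let $R\le\infty$ and $\lambda>0$. Let $f$ be a function on the states with $|x|\le R$ that changes by at most $C_0$ between neighbors and satisfies $e^{-f}K_R\le\lambda e^{-f}$. Let $\alpha\ne\emptyset$ and $k=b-|\alpha|$, and let $p,p'\in F^\alpha$ satisfy $\max\{|p|,|p'|\}+M^{3b-2}+4\le R$. Then some $\theta\in\R^\alpha$ with $|\theta|\le C_0$ satisfies
\[
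H_\alpha(\theta)\le\log\lambda+\frac CM,\qquad
|f(p')-f(p)-\ip{\theta}{p'-p}|\le C\Bigl(M^{3k+1}+\frac{|p'-p|}{M}\Bigr).
\]
\end{lemma}

\begin{lemma}\label{le:trunc}
For every integer $L\ge1$, $\chi(K)-\chi(K_L)\le CL^{-1/(3b)}$.
\end{lemma}

\begin{proof}[Proof of Lemmas \ref{le:average} and \ref{le:trunc}]
We use induction on $b$, and assume Lemma \ref{le:trunc} in dimensions $1,\dots,b-1$.

\emph{Lemma \ref{le:average}.} Put $r=M^{3k}$ and $\ell=Mr$. Let $\Omega_r$ be the set of states of $\Omega^\alpha$ whose level has norm at most $r$; for $k=0$ it is $S_0$. Let $\bar f(z,\omega)$ be the average of $f(\zeta,\omega)$ over the cube $\zeta\in z+\{3,\dots,\ell+2\}^\alpha$. For $z\in\Z_+^\alpha$ with $|z|\le\max\{|p|,|p'|\}$, define
\[
\theta_z(i)=\bar f(z+\be_i,o)-\bar f(z,o),\quad i\in\alpha.
\]
Then $|\theta_z|\le C_0$. If a function is bounded by $N$, shifting the cube by a vector of norm $1$ changes its average by $O(N/\ell)$. Apply this to $f(\zeta+\be_i,o)-f(\zeta,o)=O(1)$ and to $f(\zeta,\omega)-f(\zeta,o)=O(r)$. We obtain, for $|l|\le1$ and $\omega\in\Omega_r$,
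\begin{equation}
\bar f(z,\omega)-\bar f(z-l,\omega)=\ip{\theta_z}{l}+O(1/M). \label{eq:grad}
\end{equation}
For $\zeta$ in the cube and $\omega'\in\Omega_r$, subinvariance gives
\[
\sum_{l}\sum_{\omega\in\Omega_r}K^\alpha((0,\omega),(l,\omega'))\,e^{f(\zeta,\omega')-f(\zeta-l,\omega)}\le\lambda.
\]
Average over $\zeta$ and use Jensen's inequality and (\ref{eq:grad}). The row vector $e^{-\bar f(z,\cdot)}$ is then subinvariant, with factor $\lambda e^{C/M}$, for the restriction of $K^\alpha_*(\theta_z)$ to $\Omega_r$. So this restriction has spectral radius at most $\lambda e^{C/M}$. For $k=0$ it is the whole matrix. For $k\ge1$, the induction hypothesis shows that removing the restriction adds at most $Cr^{-1/(3k)}=C/M$. Subinvariance at $o$ gives $\lambda\ge e^{-C_0}/\kappa$. In both cases, therefore, $H_\alpha(\theta_z)\le\log\lambda+C/M$.

Put $\theta=\int_0^1\theta_{\lfloor p+s(p'-p)\rfloor}\,ds$. By convexity, $H_\alpha(\theta)$ obeys the same bound. By (\ref{eq:grad}), the multilinear interpolation of $\bar f(\cdot,o)$ has gradient $\theta_z+O(1/M)$ on $z+[0,1]^\alpha$. It differs from $f$ by $O(\ell)$ there. Integration along the segment from $p$ to $p'$ gives the second inequality.

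\emph{Lemma \ref{le:trunc}.} Since $\chi(K)\le\kappa$, we may assume that $L$ is large. Let $M$ be the largest integer with $8M^{3b}\le L$, and put $\lambda=\chi(K_L)+1/M$. The vector $u$ of column sums of $\sum_n(K_L/\lambda)^n$ is positive and satisfies $uK_L\le\lambda u$. By (\ref{eq:Harnack}), Lemma \ref{le:average} applies to $f=-\log u$ on the box of size $L-\kappa$.

Use Lemma \ref{le:cut} with $R=2L$, $h=\log\lambda$ and $\Phi(p)=4f(p/4)$. Condition (i) follows from Lemma \ref{le:average} for $p/4$ and $p'/4$, because $M^{3k+1}=w_{k+1}/M$ for $k<b$. The paths in condition (ii) stay in the box of size $L$, so their total weight is at most $\lambda^nu(y')/u(y)\le\lambda^ne^{Cw_b}$. Taking $y'=y$ and $t\to\infty$ in (\ref{eq:cut}), we get
\[
\chi(K_{2L})\le\lambda e^{C/M}\le\chi(K_L)+CL^{-1/(3b)}.
\]
Summing this inequality over $L,2L,4L,\dots$ completes the induction.
\end{proof}

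\section{Multi-dimensional QBD process}\label{sec:QBD}

\subsection{Model description}

A $d$-dimensional QBD process is a Markov chain $\{Y_n\}$ on $\Z_+^d\times S_0$ whose transition probability matrix $P$ satisfies (a1) with $b=d$. This includes the model of \cite{Oz16}, where a transition probability may depend on the faces of both endpoints. For $\alpha\ne\emptyset$, the matrix $P^\alpha$ governs the induced MA-process. The next two assumptions are in force in the whole section.

\begin{assumption}\label{as:stable}
$\{Y_n\}$ is irreducible and positive recurrent.
\end{assumption}
\begin{assumption}\label{as:irreducible}
$P^\alpha$ is irreducible for every nonempty $\alpha\subset D$.
\end{assumption}

\begin{remark}
Assumption \ref{as:irreducible} follows by translation from Assumption 3.4 of \cite{Oz16}, which requires irreducibility of $P^\alpha$ restricted to the orthant. That paper first proves (\ref{eq:Ozawa}) under its Assumptions 3.1--3.3 and then adopts Assumption 3.4 in place of 3.3. We do not treat processes that satisfy only the first three.
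\end{remark}

We apply Section \ref{sec:matrix} with $K=P$. Constants may now depend on $P$ and on the fixed vectors in each statement. Put
\[
f=-\log\nu.
\]
By (\ref{eq:Harnack}), $f$ changes by at most $C$ between neighbors. The set in (\ref{eq:Gamma}) is $\Gamma^\alpha=\{H_\alpha\le0\}$.

\begin{lemma}\label{le:Gamma}
$\Gamma^\alpha$ is compact and convex and contains $0$. For $\theta$ in any bounded set,
\begin{equation}
\Bigl(\frac{1+e^{H_\alpha(\theta/2)}}2\Bigr)^{2\kappa}+c|\theta|^2\le\Bigl(\frac{1+e^{H_\alpha(\theta)}}2\Bigr)^{\kappa}. \label{eq:strict}
\end{equation}
\end{lemma}
\begin{proof}
The function $H_\alpha$ is finite and convex, and $H_\alpha(0)\le0$. For $i\in\alpha$, a path of $P^\alpha$ from $y$ to $y\pm\be_i$ of length $n\le\kappa$ gives $e^{nH_\alpha(\theta)}\ge\kappa^{-n}e^{\pm\theta(i)}$. So $\Gamma^\alpha$ is bounded.

Take $u>0$ with $P_*^\alpha(\theta)u\le e^{H_\alpha(\theta)}u$ and put $g(z,\omega)=e^{\ip{\theta}{z}}u(\omega)$. The stochastic matrix $Q=((I+P^\alpha)/2)^\kappa$ satisfies $Qg\le\mu g$, where $\mu$ is the right side of (\ref{eq:strict}). Since $Q(y,y)$ and $Q(y,y+\be_i)$ are at least $(2\kappa)^{-\kappa}$, the variance of $\sqrt g$ under $Q(y,\cdot)$ is at least $c|\theta|^2g(y)$. Hence $(Q\sqrt g)^2\le(\mu-c|\theta|^2)g$, that is,
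\[
\bigl((I+P^\alpha_*(\theta/2))/2\bigr)^\kappa\sqrt u\le(\mu-c|\theta|^2)^{1/2}\sqrt u.
\]
This bounds the spectral radius of every finite truncation of $(I+P^\alpha_*(\theta/2))/2$. Letting the truncation grow gives (\ref{eq:strict}).
\end{proof}

For $p\in\R_+^d$, define
\begin{equation}
V(p)=\inf\sum_{i=1}^N\sigma_{\alpha_i}(p_i-p_{i-1}), \label{eq:V}
\end{equation}
where the infimum is over all $N\ge1$, nonempty sets $\alpha_i\subset D$ and points $p_0=0,p_1,\dots,p_N=p$ with $p_{i-1},p_i\in F^{\alpha_i}$. The function $V$ is nonnegative and positively homogeneous, and
\begin{equation}
V(p')-V(p)\le\sigma_\alpha(p'-p),\quad p,p'\in F^\alpha. \label{eq:Vtriangle}
\end{equation}
Taking $\alpha=D$ shows that $V$ is Lipschitz.

\subsection{Lower bounds for the ratios}

\begin{proposition}\label{pr:segment}
For nonempty $\alpha$, $p,p'\in F^\alpha$ and every integer $M\ge2$,
\begin{equation}
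f(p')-f(p)\le\sigma_\alpha(p'-p)+C\bigl(M^{3d-2}+|p'-p|/\sqrt M\bigr). \label{eq:segment}
\end{equation}
Consequently, $\limsup_nf(np)/n\le V(p)$ for every $p\in\R_+^d$.
\end{proposition}
\begin{proof}
Take $\theta$ from Lemma \ref{le:average} with $\lambda=1$ and $R=\infty$, so that $H_\alpha(\theta)\le C/M$. It suffices to show that $\theta$ is within $C/\sqrt M$ of $\Gamma^\alpha$. If $H_\alpha$ takes a negative value, convexity gives a distance of at most $C/M$. Otherwise $H_\alpha(\theta/2)\ge0$, and (\ref{eq:strict}) gives $|\theta|^2\le C/M$.
For the last assertion, apply (\ref{eq:segment}) to the segments of a path in (\ref{eq:V}) dilated by $n$. Divide by $n$, let $n\to\infty$, and then let $M\to\infty$.
\end{proof}

We pass from long segments to single steps by an elementary inequality. Let $s\ge1$ be an integer and $\varepsilon\ge0$. If $\varphi_{i+1}+\varphi_{i-1}-2\varphi_i\le\varepsilon$ for $|i|<s$, then each first difference exceeds the preceding one by at most $\varepsilon$. Therefore
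\begin{equation}
\frac{\varphi_s-\varphi_0}{s}-\varepsilon s\le\varphi_1-\varphi_0\le\frac{\varphi_0-\varphi_{-s}}{s}+\varepsilon s. \label{eq:slope}
\end{equation}

\begin{theorem}\label{th:lower}
Under Assumptions \ref{as:stable} and \ref{as:irreducible}, let $\bc\in F^\alpha\cap\Z^d$ be nonzero and let $(x,j)$ be a state. Then, for $n\ge1$,
\[
\frac{\nu(x+(n+1)\bc,j)}{\nu(x+n\bc,j)}\ge\exp\bigl\{-\sigma_\alpha(\bc)-Cn^{-1/(6d)}\bigr\}.
\]
\end{theorem}
\begin{proof}
We may assume that $n$ is large. Put
\begin{equation}
\varphi_i=f(x+(n+i)\bc,j),\qquad s=\lfloor n^{1-1/(6d)}\rfloor. \label{eq:phi}
\end{equation}
By Lemma \ref{le:convex} with $v=\bc$, (\ref{eq:slope}) holds with $\varepsilon=C/n$. By (\ref{eq:segment}) with $M=\lceil n^{1/(3d)}\rceil$, we have $(\varphi_0-\varphi_{-s})/s\le\sigma_\alpha(\bc)+Cn^{-1/(6d)}$. The right inequality of (\ref{eq:slope}) gives the assertion.
\end{proof}

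Multiplying these inequalities for $\bc=\be_k$ recovers (\ref{eq:Ozawa}).

\subsection{Ratio limits along rays}

We call $\nu$ \emph{light-tailed} if $\sum_ye^{c|x|}\nu(y)<\infty$ for some $c>0$. This property can be read from the sets $\Gamma^\alpha$. Let $\tau$ be the return time to $o$, so that
\begin{equation}
\nu(y)=\nu(o)\sum_{t\ge0}\mathbb{P}_o(Y_t=y,\ \tau>t). \label{eq:cycle}
\end{equation}

\begin{proposition}\label{pr:light}
The following are equivalent.
\begin{itemize}
\item[(i)] $\nu$ is light-tailed.
\item[(ii)] $V(p)>0$ for every $p\ne0$.
\item[(iii)] $\mathbb{P}_o(\tau>t)\le Ce^{-ct}$ for some $C,c>0$ and all $t$.
\end{itemize}
\end{proposition}
\begin{proof}
Proposition \ref{pr:segment} shows that (i) implies (ii). Only times $t\ge|x|$ contribute to (\ref{eq:cycle}), so (iii) implies (i).

Assume (ii); then $V(p)\ge c|p|$. The restriction of $V$ to $F^\alpha$ has a gradient $\theta$ at almost every $p\in F^\alpha$. By (\ref{eq:Vtriangle}), $\theta\in\Gamma^\alpha$. By homogeneity, $\ip{\theta}{p}=V(p)$, so $|\theta|\ge c$. Now (\ref{eq:strict}) gives $H_\alpha(\theta/2)\le-c_1$ for a constant $c_1>0$. The increments of $V/2$ in $F^\alpha$ are thus bounded by the support function of the compact convex set $\{H_\alpha\le-c_1\}$. So condition (i) of Lemma \ref{le:cut} holds for $\Phi=V/2$ and $h=-c_1$, with $C_0$ independent of $M$.

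By the last assertion of that lemma, the probability of avoiding $\Lambda=\{|x|\le w_d\}$ at times $0,\dots,t-1$, starting from $y$, is at most
\[
s_0(2t+1)^d\exp\{-c_1t+V(x)/2+C(t/M+w_d)\}.
\]
Fix $M$ with $C/M\le c_1/2$. The return time to the finite set $\Lambda$ then has an exponential moment from each of its states. Hence, for a large $C'$, the $n$-th return to $\Lambda$ occurs after time $C'n$ with probability at most $e^{-n}$. By irreducibility, the probability that the first $n$ returns all miss $o$ is exponentially small as well. This proves (iii).
\end{proof}

\begin{proposition}\label{pr:log}
If $\nu$ is light-tailed, then $|f(x,j)-V(x)|\le C(1+|x|)^{1-1/(3d)}$ for all states $(x,j)$.
\end{proposition}
\begin{proof}
Put $n=1+|x|$ and $\delta=1/(3d)$. We have $\nu(y)\ge e^{-Cn}$. By Proposition \ref{pr:light}, for a large $C'$ the terms with $t>C'n$ contribute at most half of (\ref{eq:cycle}). So $\nu(y)\le CnP^t(o,y)$ for some $t\le C'n$.

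Apply Lemma \ref{le:cut} with $R=\infty$, $h=0$ and $M=\lceil n^\delta\rceil+1$. Then $t/M+w_d\le Cn^{1-\delta}$, and condition (ii) holds because $P$ is stochastic. Condition (i) holds for $\Phi=V$ by (\ref{eq:Vtriangle}), and for $\Phi(p)=2f(p/2)$ by Lemma \ref{le:average}. These two choices give
\[
f(x)\ge V(x)-Cn^{1-\delta},\qquad f(x)\ge2f(x/2)-Cn^{1-\delta}.
\]
Using the second inequality at $2x,4x,\dots,2^mx$, we obtain
\[
f(x)\le2^{-m}f(2^mx)+Cn^{1-\delta}\sum_{i\ge1}2^{-i\delta}.
\]
Let $m\to\infty$. Proposition \ref{pr:segment} yields $f(x)\le V(x)+Cn^{1-\delta}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:ratio}
Under Assumptions \ref{as:stable} and \ref{as:irreducible}, suppose that $\nu$ is light-tailed. Then, for every nonzero $\bc\in\Z_+^d$ and every state $(x,j)$,
\[
\frac{\nu(x+(n+1)\bc,j)}{\nu(x+n\bc,j)}=e^{-V(\bc)}+O\bigl(n^{-1/(6d)}\bigr)\quad\mbox{as } n\to\infty.
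\]
\end{theorem}
\begin{proof}
Take $\varphi_i$ and $s$ from (\ref{eq:phi}). By Proposition \ref{pr:log} and the homogeneity of $V$, we have $\varphi_i=(n+i)V(\bc)+O(n^{1-1/(3d)})$ for $|i|\le s$. Both difference quotients in (\ref{eq:slope}) are therefore $V(\bc)+O(n^{-1/(6d)})$. By Lemma \ref{le:convex} we may take $\varepsilon=C/n$, and then $\varepsilon s=O(n^{-1/(6d)})$.
\end{proof}

No aperiodicity is required, and $V$ need not be differentiable at $\bc$. The dependence of the exponent on $d$ is unavoidable, as the next theorem shows. It is proved in Appendix \ref{sec:example}.

\begin{theorem}\label{th:sharp}
Let $d=4k+1$ with $k\ge3$. There is a $d$-dimensional QBD process with one phase that satisfies Assumptions \ref{as:stable} and \ref{as:irreducible}, has a light-tailed stationary distribution, and satisfies
\[
\limsup_{n\to\infty}\,n^{8/(d-1)}\Bigl|\frac{\nu((n+1)\be_1)}{\nu(n\be_1)}-e^{-V(\be_1)}\Bigr|>0.
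\]
\end{theorem}

\subsection{Marginal distributions and local limits}

Let $\ba\in\Z_+^d$ have greatest common divisor $1$, and let $q$ be the least common multiple of its positive elements. Put
\[
g(n)=\sum_{y:\ \ip{\ba}{x}=n}\nu(y),\qquad \xi_{\ba}=\inf\{V(p);\ p\in\R_+^d,\ \ip{\ba}{p}=1\}.
\]
For the length of one queue, or the total length of several queues, we have $q=1$.

\begin{theorem}\label{th:marginal}
Under Assumptions \ref{as:stable} and \ref{as:irreducible}, the following hold.
\begin{itemize}
\item[(i)] If $\nu$ is light-tailed, then $g(n+q)/g(n)=e^{-q\xi_{\ba}}+O(n^{-1/(6d)})$.
\item[(ii)] If all elements of $\ba$ are positive, then $g(n+q)/g(n)\to e^{-q\xi_{\ba}}$, whether or not $\nu$ is light-tailed.
\end{itemize}
\end{theorem}
\begin{proof}
For $a(i)>0$, put $q_i=q/a(i)$. Lemma \ref{le:convex} gives a constant $C_1$ such that, for $x(i)\ge C_1$,
\[
\sqrt{(x(i)+q_i)\,\nu(y+q_i\be_i)}\ \sqrt{(x(i)-q_i)\,\nu(y-q_i\be_i)}\ge(x(i)-C_1)\,\nu(y).
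\]
Multiply by $a(i)$ and sum over these $i$ and over the states with $\ip{\ba}{x}=n$ and $x(i)\ge C_1$. The right sides add up to at least $(n-C)g(n)$. By the Cauchy--Schwarz inequality, the left sides add up to at most $\sqrt{(n+q)g(n+q)}\sqrt{(n-q)g(n-q)}$. Hence, for large $n$,
\[
g(n+q)\,g(n-q)\ge(1-C/n)\,g(n)^2.
\]
So (\ref{eq:slope}) applies to $\varphi_i=-\log g(n+iq)$ with $\varepsilon=C/n$ and any $s\le n/(2q)$.

If $p\ge0$ and $\ip{\ba}{p}=1$, then for large $n$ some $x\in\Z_+^d$ satisfies $\ip{\ba}{x}=n$ and $|x-np|\le C$. To find it, round $np$ down, lower a coordinate with $a(i)p(i)>0$ by a large constant, and write the deficit as a nonnegative integer combination of the elements of $\ba$.

(i) The infimum $\xi_{\ba}$ is attained because $V(p)\ge c|p|$. Proposition \ref{pr:log} gives
\[
-\log g(n)=n\xi_{\ba}+O(n^{1-1/(3d)}).
\]
Indeed, the lattice point near a minimizer bounds $g(n)$ from below. For the upper bound, there are polynomially many states with $|x|\le C'n$, and the others have total mass at most $e^{-n\xi_{\ba}}$ when $C'$ is large. Now take $s=\lfloor n^{1-1/(6d)}\rfloor$ in (\ref{eq:slope}).

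(ii) By (i), we may assume that $\nu$ is not light-tailed. By Proposition \ref{pr:light}, $V(p)=0$ for some $p$ with $\ip{\ba}{p}=1$. Then $\xi_{\ba}=0$, and $0\le-\log g(n)\le f(np)+C=o(n)$ by Proposition \ref{pr:segment}. Take $s=\lfloor\eta n\rfloor$ in (\ref{eq:slope}), let $n\to\infty$, and then let $\eta\downarrow0$.
\end{proof}

Finally, we describe $\nu$ near a remote state. Since $V$ is Lipschitz, the differentiability hypothesis below holds in almost every direction of each face.

\begin{theorem}\label{th:local}
Under Assumptions \ref{as:stable} and \ref{as:irreducible}, suppose that $\nu$ is light-tailed. Let $\alpha\ne\emptyset$, and let $p$ be a relative interior point of $F^\alpha$ at which $V|_{F^\alpha}$ is differentiable, with gradient $\theta$. If $x_n\in\Z_+^d$ and $x_n/n\to p$, then
\[
\frac{\nu(x_n+v,j)}{\nu(x_n,j)}\to e^{-\ip{\theta}{v}},\quad v\in\Z^\alpha,\ j\in S_0.
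\]
If $\alpha=D$, then moreover $\chi(P_*^D(\theta))=1$, and the stationary conditional distribution of the phase at level $x_n$ converges to the normalized left Perron vector of $P^D_*(\theta)$.
\end{theorem}
\begin{proof}
For small $\eta>0$, Lemma \ref{le:convex} allows us to use (\ref{eq:slope}) with $\varphi_i=f(x_n+iv,j)$, $s=\lfloor\eta n\rfloor$ and $\varepsilon=C/n$. By Proposition \ref{pr:log}, all limit points of $\varphi_1-\varphi_0$ lie between
\[
\frac{V(p+\eta v)-V(p)}{\eta}-C\eta\quad\mbox{and}\quad\frac{V(p)-V(p-\eta v)}{\eta}+C\eta.
\]
Letting $\eta\downarrow0$ proves the first assertion. For $\alpha=D$, let $u$ be a limit point of the conditional distributions. Divide the stationary equation at level $x_n$ by the mass of that level and pass to the limit. This gives $u=uP^D_*(\theta)$. Since $P^D_*(\theta)$ is finite and irreducible, the Perron--Frobenius theorem determines $u$.
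\end{proof}

\section{Concluding remark}\label{sec:conclusion}

Two questions remain open here. First, we have not proved that the ratios converge along every ray when $\nu$ is not light-tailed. In that case we have only Theorems \ref{th:lower} and \ref{th:marginal}(ii). Second, for $d=13,17,21,\dots$, the best exponent valid for all processes in Theorem \ref{th:ratio} lies between $1/(6d)$ and $8/(d-1)$. We do not know its exact value.

\appendix
\section{Proof of Theorem \ref{th:sharp}}\label{sec:example}

We construct a killed chain on $\Z_+^{4k}$ whose convergence parameter is $1$ but whose survival probability is at most $C\exp(-ct^{1-2/k})$. We then use it as the background of one more coordinate. Constants may depend on $k$.

\subsection{The killed chain}

Arrange the coordinates in $2k$ pairs $(x^+,x^-)$, and group the $2k$ differences $x^+-x^-$ into planar vectors $z_j=(u_j,v_j)$, $1\le j\le k$. To \emph{add $1$} to a difference means to lower $x^-$ by $1$ if it is positive, and to raise $x^+$ by $1$ otherwise. Adding $-1$ is defined symmetrically. Let $m$ be the sum of $\min\{x^+,x^-\}$ over the pairs; these additions never increase $m$. A state is \emph{clean} if $m=0$.

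The \emph{index} $J$ of a state is the largest $j\ge2$ with $v_j<0$, or $1$ if there is none. The state is \emph{regular} if $u_jv_j\ne0$ for all $j\ge J$. Its \emph{mode} then consists of $J$ and the quadrants of $z_J,\dots,z_k$. There are four kinds of moves.
\begin{itemize}
\item A \emph{birth} adds $(1,1)$ to a uniformly chosen pair.
\item A \emph{death} subtracts $(1,1)$ from the first pair with two positive coordinates.
\item A \emph{kick} adds a uniform element of $\{-1,0,1\}$ to a uniformly chosen difference.
\item A \emph{turn} adds $(-\mathrm{sgn}\,v_j,\mathrm{sgn}\,u_j)$ to $z_j$ for $j\ge J$, and $(-\mathrm{sgn}\,u_j,-\mathrm{sgn}\,v_j)$ to $z_j$ for $j<J$.
\end{itemize}
Thus a turn rotates $z_J,\dots,z_k$ along $\ell^1$ circles and moves the other vectors toward $0$.

In a clean state, a birth, a kick and a turn each have probability $1/3$, except that the turn is replaced by killing if the state is not regular. In an unclean state, a birth, a kick and a death have probabilities $\beta$, $\beta$ and $1-2\beta$. Fix $\beta\in(0,1/8]$ with $\sum_{r\ge1}2r(72k\beta)^r\le1/2$.

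Let $K$ be the resulting substochastic matrix. The rules depend only on which coordinates vanish, so (a1) holds. A kick can lower any positive coordinate, and a birth followed by a kick can raise any coordinate. So (a2) holds.

Let $W_t\in\Z^{2k}$ be the sum of the kicks up to time $t$. It is a martingale with increments bounded by $1$. From a clean state,
\begin{equation}
\mathbb{P}(\mbox{alive at time $t$, with fewer than $t/12$ turns})\le e^{-ct}. \label{eq:turns}
\end{equation}
To see this, score $1$ for a turn, for killing and for each step after killing. Score $1/2$ for a death, $-1/2$ for a birth and $0$ for a kick. Each score has conditional mean at least $1/6$. Deaths never outnumber births, so on survival the total score is at most the number of turns. Azuma's inequality gives (\ref{eq:turns}).

\subsection{The survival probability}

Divide a path that contains a turn into \emph{runs}, by cutting just before each turn whose mode differs from that of the preceding turn. For a run, let $\rho$ be $1$ plus the oscillation of $W$ during it. For a union $U$ of consecutive runs, let $\rho(U)$ be the sum of these numbers, and let $T_j(U)$ be the number of turns of index at most $j$. Put $S_j=\sum_{i\le j}|z_i|_1$, and let $E_j(U)$ be $\rho(U)$ plus the value of $S_j$ at the beginning of $U$.

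\begin{lemma}\label{le:det}
For $1\le j\le k$, $T_j(U)\le CE_j(U)^{1+1/j}$.
\end{lemma}
\begin{proof}
Consider one run, with index $J$ and $T$ turns. For $j\ge J$, the vector $z_j$ stays within $O(\rho)$ of its quadrant, and turns preserve the linear form that equals $|z_j|_1$ there. So $|z_j|_1$ changes by $O(\rho)$, and $u_j$ changes by $\pm T+O(\rho)$. For $j<J$, the initial and final values $w,w'$ of a coordinate of $z_j$ satisfy
\begin{equation}
|w'|\le(|w|-T)^++\rho,\qquad |w'-w|\le|w|-|w'|+2\rho. \label{eq:drain}
\end{equation}
Indeed, if the coordinate never vanishes, then $|w'|\le|w|-T+\rho$ and its sign is constant. Otherwise, starting from its last zero gives $|w'|\le\rho$. These estimates have three consequences.
\begin{itemize}
\item[(F1)] $S_j\le CE_j(U)$ at the endpoints of all runs of $U$, and each run contributes at most $CE_j(U)$ to $T_j(U)$.
\item[(F2)] For $j\ge2$, $|T_j(U)-2T_{j-1}(U)|\le CE_j(U)$.
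\item[(F3)] For $j\ge2$, if $T_j(U)-T_{j-1}(U)$ is at least the initial value of $S_{j-1}$, then the final value of $S_{j-1}$ is at most $C\rho(U)$.
\end{itemize}
(F1) holds because no run increases $|z_i|_1$ by more than $C\rho$, and a run counted in $T_j$ moves $u_j$ by $\pm T+O(\rho)$. For (F2), turns of index $j$ raise $u_j$ by $1$, and turns of smaller index lower it by $1$. The runs of larger index change $u_j$ by at most $CE_j(U)$ in total, by the second inequality of (\ref{eq:drain}) and telescoping of $|z_j|_1$. For (F3), iterate the first inequality of (\ref{eq:drain}) over the runs of index $j$; the other runs add at most $C\rho(U)$.

Write $E=E_j(U)$. For $j=1$ there are at most $E$ runs, and (F1) gives the assertion. Let $j\ge2$ and let $A$ be a large constant. By (F1), we can split $U$ into unions $U_1,\dots,U_n$ of consecutive runs with $T_j(U_l)\le(A+C)E$ for all $l$ and $T_j(U_l)\ge AE$ for $l<n$. We have $E_j(U_l)\le CE$. By (F2), for $l<n$ both $T_{j-1}(U_l)$ and $T_j(U_l)-T_{j-1}(U_l)$ are at least $(A-C)E/2$. For large $A$, (F3) and the induction hypothesis therefore give
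\[
E\le T_{j-1}(U_l)\le C\bigl(\rho(U_{l-1})+\rho(U_l)\bigr)^{j/(j-1)},\quad 2\le l<n.
\]
Since $\sum_l\rho(U_l)\le E$, it follows that $n\le CE^{1/j}$. Hence $T_j(U)\le CE^{1+1/j}$.
\end{proof}

\begin{lemma}\label{le:survival}
Starting from $0$, the probability of being alive at time $t$ is at most $C\exp(-ct^{1-2/k})$.
\end{lemma}
\begin{proof}
We first show that, after the first turn of a run, another run begins with conditional probability at most $5/6$. Let $J$ be the index of the run, let $r$ be the least absolute value of a coordinate of $z_J,\dots,z_k$, and let $\tau'$ be the first time at which $r=0$. At time $\tau'$ the index is at most $J$, so the state is not regular. If it is clean, the chain is killed at the next step with probability $1/3$. It thus suffices to show that it is unclean with probability at most $1/2$.

From a clean state with a given $r\ge1$, the time $\tau'$ comes within $r$ steps with probability at least $(18k)^{-r}$, by kicks alone. The expected number of visits to such states before $\tau'$ is therefore at most $r(18k)^r$. During an unclean period, $2^m(4\beta)^{-\#\{\rm kicks\}}$ is a supermartingale, since $2\beta+1/4+(1-2\beta)/2\le1$. So the period contains $r$ or more kicks with probability at most $2(4\beta)^r$. Summing over $r$ gives the bound $1/2$, by the choice of $\beta$.

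Let $t$ be large and $n=\lceil t^{1-2/k}\rceil$. More than $n$ runs occur with probability at most $(5/6)^n$. By (\ref{eq:turns}), it remains to consider surviving paths with at most $n$ runs and at least $t/12$ turns. For them, Lemma \ref{le:det} with $j=k$ gives $\sum\rho\ge ct^{k/(k+1)}$. So there are at most $n$ nonoverlapping time intervals, each with a coordinate and a sign, on which the signed increments of $W$ add up to at least $ct^{k/(k+1)}-n$. By Azuma's inequality and a union bound, this has probability at most
\[
(4k(t+1)^2)^n\exp(-ct^{(k-1)/(k+1)}).
\]
Since $1-2/k<(k-1)/(k+1)$, the lemma follows.
\end{proof}

\begin{lemma}\label{le:one}
$\chi(K)=1$.
\end{lemma}
\begin{proof}
For $1\le j\le k$, choose quadrants in the upper half-plane for $z_{j+1},\dots,z_k$. Let $\alpha$ contain the larger coordinate of each of the corresponding pairs, and put $K^{(j)}=K^\alpha_*(0)$, with $K^{(k)}=K$. This is the chain in which $z_{j+1},\dots,z_k$ never leave their quadrants. It is substochastic, and (\ref{eq:turns}) holds for it. We show by induction on $j$ that $\chi(K^{(j)})=1$ for every such choice.

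Fix $\varepsilon\in(0,1)$ and let $n$ be large. Consider the four clean states of $K^{(j)}$ with $z_1=\dots=z_{j-1}=0$ and $z_j=(\pm n,0)$ or $(0,\pm n)$. We claim that each leads to the next one counterclockwise, in between $n$ and $Cn$ steps, with probability at least $e^{-C\varepsilon n}$.

First use kicks to move both coordinates of $z_j$ by $\lceil\varepsilon n\rceil$ into the quadrant to be crossed. Consider the chain with this quadrant held fixed, for $12n$ steps. Let $G$ be the event that at least $n$ turns occur and that the sum of the kicks stays below $\varepsilon n$ in norm. By (\ref{eq:turns}) and Azuma's inequality, survival without $G$ has probability at most $e^{-\varepsilon'n}$ for some $\varepsilon'\in(0,\varepsilon)$. On $G$, the vector $z_j$ stays in the open quadrant through the $n$-th turn, so up to that time this chain agrees with $K^{(j)}$.

If $j=1$ or the quadrant is in the lower half-plane, there is no killing. On $G$, the vectors $z_i$, $i<j$, have size $O(\varepsilon n)$ by (\ref{eq:drain}). In the remaining case the chain is $K^{(j-1)}$. By the induction hypothesis, there is $l\ge1$ with $(K^{(j-1)})^l(0,0)\ge e^{-\varepsilon'l/25}$. Repeating such returns, the chain survives $12n$ steps with $z_1,\dots,z_{j-1}$ bounded independently of $n$, with probability at least $e^{-\varepsilon'n/2}$. At least half of this probability lies in $G$.

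In either case, stop after the $n$-th turn. The state is clean, and $O(\varepsilon n)$ kicks lead to the required state. This proves the claim. The four sides form loops of lengths between $4n$ and $Cn$ with total weight at least $e^{-C\varepsilon n}$. Letting $n\to\infty$ gives $\chi(K^{(j)})\ge e^{-C\varepsilon}$, and $\varepsilon$ is arbitrary.
\end{proof}

\subsection{The QBD process}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Choose $a\ge2$ such that $0$ leads to every $\omega\in\Z_+^{4k}$ by a path of $K$ of weight at least $a^{-|\omega|_1}$. By Lemma \ref{le:survival},
\begin{equation}
K^t(\omega,0)\le Ca^{|\omega|_1}\exp(-ct^{1-2/k}). \label{eq:Kt}
\end{equation}
Let $\Pi$ be the stochastic matrix that, with probability $1/2$, lowers the first positive coordinate by $1$ if there is one, and otherwise stays put. Kicks give $K\ge\eta\Pi$ with $\eta=\beta/(6k)$. Let $r(\omega)$ be the row sums of $K$. Take $\zeta\ge\max\{8/\eta,8a^d\}$ and define
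\[
A_{-1}=\mathrm{diag}\Bigl(\frac{1-r(\omega)/\zeta}{1-\zeta^{-2}}\Bigr)\Pi,\qquad A_1=\zeta^{-1}K-\zeta^{-2}A_{-1}.
\]
Then $\zeta^{-1}A_{-1}\le K/4$, the matrix $A_1+A_{-1}$ is stochastic, and
\begin{equation}
\zeta A_1+\zeta^{-1}A_{-1}=K. \label{eq:tilt}
\end{equation}

Let the QBD process move from $(n,\omega)$ to $(n+1,\omega')$ with probability $A_1(\omega,\omega')$, and to $((n-1)^+,\omega')$ with probability $A_{-1}(\omega,\omega')$. Both matrices have positive diagonals, and $A_1$ has the same positive entries as $K$. So the process and its induced MA-processes are irreducible. The function $h(x)=a^{|x|_1}$ satisfies
\[
(Ph)(x)\le(a^d/\zeta+3/4)\,h(x)\le\tfrac78h(x),\quad x\ne0.
\]
By Foster's criterion and its moment bound, the process is positive recurrent and $\sum_xh(x)\nu(x)<\infty$.

Decompose the stationary process at the last time its first coordinate was $0$. By (\ref{eq:tilt}) and (\ref{eq:Kt}), for $n\ge1$,
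\begin{equation}
\nu(n\be_1)\le\zeta^{-n}\sum_\omega\nu(0,\omega)\sum_{t\ge n}K^t(\omega,0)\le C\zeta^{-n}\exp(-cn^{1-2/k}). \label{eq:stretched}
\end{equation}
Proposition \ref{pr:log} then gives $V(\be_1)\ge\log\zeta$. On the other hand, for $s>1$,
\[
P^{\{1\}}_*(\log(s\zeta))=s\zeta A_1+(s\zeta)^{-1}A_{-1}\ge\Bigl(\frac{3s}4+\frac1{4s}\Bigr)K,
\]
and the factor exceeds $1$. By Lemma \ref{le:one}, $V(\be_1)\le\sigma_{\{1\}}(\be_1)\le\log\zeta$. Thus $V(\be_1)=\log\zeta$.

If the ratios were $\zeta^{-1}+o(n^{-2/k})$, summing their logarithms would give $\log\nu(n\be_1)=-n\log\zeta+o(n^{1-2/k})$. This contradicts (\ref{eq:stretched}). Since $2/k=8/(d-1)$, the theorem follows.
\end{proof}

\end{document}
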